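# Sharp bounds on sparse diffusion distance for grid graphs

Claude

*Autonomous unpublished manuscript*

*Bounded fan-out and bounded size ratio*

**Abstract.** The graph diffusion distance of Scott and Mjolsness compares two graphs through a norm-preserving prolongation matrix. Its sparse variant allows at most $k$ nonzero entries in each row and column. We determine the order of this variant for $d$-dimensional grids of side lengths $n<m$, when $m/n$ is bounded, $k$ is a sufficiently large constant, and $n$ is large. The distance is zero if $n$ divides $m$. Otherwise its square has order $\log(2+n/(m-n))$ for $d=2$ and $n^{d-2}$ for $d\ge3$, in both the linear and the exponential version. The lower bounds cover every sparsity pattern and time conversion factor, and lose only a power of $k$. It follows that (a) Kronecker products, which underlie the known bound for graph products, are far from optimal among sparse maps: for successive square grids their squared linear error has order at least $n$, while the optimum has order $\log n$; and (b) for $d\ge2$, a growing sequence of grids with bounded size ratios is Cauchy under a power-law sparsity constraint only if each side length eventually divides the next.

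## 1 Introduction

Multiscale methods move data from a coarse model to a fine one by a prolongation matrix. A useful prolongation should nearly commute with the dynamics of the two models. It should also be sparse, so that it is cheap to apply. Scott and Mjolsness [1] combine these requirements in their *sparse-diffusion distance*. They prove triangle inequalities for it and leave its further study open. They also bound the distance between box products using Kronecker products of prolongations, and propose graph limits based on Cauchy sequences, with square grids as a main example.

In this work we find how far the product construction can be improved for grids under a sparsity constraint. Consider the $n\times n$ and $(n+1)\times(n+1)$ grids, and prolongations with boundedly many entries per row and column. The best Kronecker product has squared linear error of order $n$. We construct a prolongation with squared error $O(\log n)$, and prove that none does better. We obtain matching bounds in every dimension, for all large side lengths of bounded ratio.

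The construction reshapes the thin slab of extra vertices by halving its long sides repeatedly. The step at length scale $r$ costs $r^{d-2}$, and all steps run in parallel. The lower bound shows that this cost must be paid at every scale whose volume is much larger than the number of extra vertices.

### 1.1 Prior Work

We group earlier work by whether it concerns dense or sparse maps, and by the kind of bound it gives.

#### 1.1.1 Graph Diffusion Distance (mainly dense, upper and lower bounds)

Hammond et al. [2] compare the heat kernels of two graphs of equal size. Scott and Mjolsness [1] extend this to unequal sizes, and apply the resulting maps to machine learning in [3, 4]. The lower bound in [1] uses eigenvalues alone, so it does not detect sparsity. We know of no earlier lower bound for this distance that does.

#### 1.1.2 Kronecker Products (dense or sparse, upper bounds)

Product bounds appear in [3] for the linear distance and in [1, Section 3.3] for the exponential one. Experiments in [1] with dense maps suggest that the bound for successive square grids tends to a positive constant while the distance tends to zero. Closed-form optima for some cycles and periodic grids are given in [3].

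#### 1.1.3 Gradual Exchange (sparse, upper bounds)

Berg [5] introduced the technique of reconnecting two shift operators by a slow rotation; see also [6, 7]. Lemma 1 is a version of his technique, and is not new. Our construction also borrows auxiliary space and later removes the need for it. This resembles ancilla removal for quantum cellular automata [8].

#### 1.1.4 Index Theory and Self-Correction (local, obstructions)

Banded unitaries on a line carry an integer index [9], which suggests that extra vertices cannot be absorbed freely. Our matrices need not be banded, so we first have to derive their geometric structure. We then remove defects by the self-correction method of polynomial testing [10].

### 1.2 Background

We use three standard facts. Here $J_x$ is the Bessel function of integer order $x$, $t\ge1$, and $0<\delta<1$.

- **Bessel bounds.** We have $|J_x(t)|\le Ct^{-1/4}(1+|t-|x||)^{-1/4}$ [11, 12] and $|J_x(t)|\le(t/2)^{|x|}/|x|!$. For $|x|\ge(1+\delta)t$, one integration by parts gives $|J_x(t)|\le C\delta^{-2}/|x|$.
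- **Debye's expansion.** Put $\psi(\xi)=\sqrt{1-\xi^2}+\xi\arcsin\xi$. If $\xi=x/t$ and $|\xi|\le1-\delta$, stationary phase gives
$$i^xJ_x(t)=\frac{1}{\sqrt{2\pi t}\,(1-\xi^2)^{1/4}}\sum_{\sigma=\pm1}\sigma^xe^{i\sigma(t\psi(\xi)-\pi/4)}+O(\delta^{-C}t^{-3/2}).$$
- **Van der Corput's lemma** [13, Chapter VIII]. If $\Psi$ is real and $|\Psi^{(p)}|\ge\omega$ on an interval, with $p\ge2$, then over that interval
$$\Big|\int ae^{iT\Psi}\Big|\le C_p(\omega T)^{-1/p}\big(\|a\|_\infty+\|a'\|_1\big).$$

### 1.3 Definitions

- **Grid graph.** $G_n$ is the box product of $d$ copies of the path $\mathrm{Pa}_n$ on $\{1,\dots,n\}$. Its Laplacian $L_n$ is the adjacency matrix minus the degree matrix. The eigenvalues of $-L_n$ are $\sum_i4\sin^2(\pi j_i/2n)$, with $0\le j_i<n$.
- **Fan-out.** The fan-out of a matrix is the largest number of nonzero entries in one row or one column. It is submultiplicative.
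- **Folding.** The map $\operatorname{fold}_n:\mathbb Z\to\{1,\dots,n\}$ fixes $1,\dots,n$, has period $2n$, and is invariant under $x\mapsto1-x$. We apply it coordinatewise. The *lift* $f\mapsto f\circ\operatorname{fold}_n$ intertwines $L_n$ with the Laplacian of $\mathbb Z^d$.
- **Norms.** For $x\in\mathbb R^d$, $|x|$ is the maximum norm. For a function or matrix, $\|\cdot\|_\infty$ is the largest modulus of an entry.

## 2 Sparse Diffusion Distance Definitions

### 2.1 Distance at Fixed Fan-Out

Throughout, $n<m\le Bn$ for a fixed $B\ge2$, and $h=m-n$. A *prolongation* is a real $m^d\times n^d$ matrix with $P^TP=I$. Following [1], define
$$\tilde D_k=\inf_{\alpha>0}\inf_P\big\|\alpha^{-1}PL_n-\alpha L_mP\big\|_F,\qquad D_k=\sup_{t>0}\inf_{\alpha>0}\inf_P\big\|Pe^{tL_n/\alpha}-e^{t\alpha L_m}P\big\|_F,$$
where $P$ ranges over prolongations of fan-out at most $k$. These are the *linear* and *exponential* distances between $G_n$ and $G_m$.

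The power-law constraint of [1, Section 2.3], with exponent $s>0$, is the choice $k=(m/n)^{ds}$. We read the size ratio there as larger over smaller, since its reciprocal would exclude every $P$.

If $n$ divides $m$, then $f\mapsto(n/m)^{d/2}f\circ\operatorname{fold}_n$ is a prolongation that intertwines the Laplacians exactly. Both distances then vanish for $k\ge(m/n)^d$.

### 2.2 Summary of Bounds

The remaining cases are governed by
$$\Phi=\begin{cases}1/h,&d=1,\\ \log(2+n/h),&d=2,\\ n^{d-2},&d\ge3.\end{cases}$$

| Dimension | Best sparse map (Theorems 1, 2) | Best sparse Kronecker product (Corollary 1) |
|---|---|---|
| $d=1$ | $1/h$ | $1/h$ |
| $d=2$ | $\log(2+n/h)$ | $n/h$ |
| $d\ge3$ | $n^{d-2}$ | $n^{d-1}/h$ |

**Table 1.** Order of the squared linear error when $n\nmid m$, $m\le Bn$, $k$ is a sufficiently large constant, and $n$ is large. For $d\ge2$ the middle column is also the order of $D_k^2$.

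## 3 Upper Bounds for Grid Graphs

Implied constants in this section depend only on $d$ unless stated otherwise.

### 3.1 Cutting and Merging

The *twisted cycle* $\mathrm{Tw}_a$ carries the functions on $\mathbb Z$ with $f(x+a)=-f(x)$. Its coordinates are $f(1),\dots,f(a)$, and its Laplacian is the second difference.

A *strand* is a path or a twisted cycle. If $S$ is a strand of length $a$, then $S+b$ is the strand of the same kind and length $a+b$. A *box* is a product of $d$ strands, with the Kronecker sum Laplacian. A *system* is a disjoint union of boxes. A system has *scale* $r$ if it has $O(1)$ boxes, all with side lengths $\Theta(r)$.

For a matrix $V$ from a system $X$ to a system $Y$, put
$$\operatorname{err}(V)=\|VL_X-L_YV\|_F,\qquad\operatorname{err}_t(V)=\|Ve^{tL_X}-e^{tL_Y}V\|_F.$$
The *cost* of $V$ is the larger of $\operatorname{err}(V)^2$ and $\sup_t\operatorname{err}_t(V)^2$. Cost is invariant under transposition, and is at most the sum of the costs on the boxes of $X$. Its square root is subadditive under composition of isometries.

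Fix a smooth $\varphi:\mathbb R\to[0,\pi/2]$ that equals $0$ on $(-\infty,1/3]$ and $\pi/2$ on $[2/3,\infty)$. Given a strand $S$ of length $a$ and an integer $b\ge1$, put
$$\ell=\min(a,b),\qquad c_x=\cos\varphi(x/\ell),\qquad s_x=\sin\varphi(x/\ell).$$
The *exchange* $U:S\sqcup\mathrm{Tw}_b\to S+b$, of *width* $\ell$, sends the $x$th basis vectors of $S$ and $\mathrm{Tw}_b$ respectively to
$$c_xe_x+s_xe_{x+b}\qquad\text{and}\qquad-s_xe_x+c_xe_{x+b}.\tag{1}$$

**Lemma 1.** *An exchange is orthogonal and has fan-out at most 2. If $L,L'$ are the Laplacians of its domain and range, then $E=L'U-UL$ satisfies*
$$\|E\|_F^2\le C/\ell,\qquad\|Ef\|\le C\ell^{-1}\|(-L)^{1/2}f\|+C\ell^{-2}\|f\|.$$

*Proof.* Formula (1) is a plane rotation for each $x\le\ell$, and a signed permutation on the other coordinates. If $\ell<6$, then $E$ has $O(1)$ nonzero entries, all bounded, and we are done.

Otherwise the ends of $S$ go to $e_1$ and $e_{a+b}$, and the ends of $\mathrm{Tw}_b$ go to $e_{b+1}$ and $-e_b$. All boundary conditions therefore match. The error comes only from commuting the second difference with $w=c$ or $w=s$. This commutator sends $f$ to
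$$(w_{x+1}-w_x)\big(f(x+1)-f(x-1)\big)+(w_{x+1}-2w_x+w_{x-1})f(x-1).$$
The two coefficients are $O(\ell^{-1})$ and $O(\ell^{-2})$, and vanish outside $O(\ell)$ sites. ∎

**Lemma 2.** *Let $d\ge2$, and let $V=V_1\otimes\dots\otimes V_d$ act on a box of scale $r\ge1$. Suppose each $V_i$ is the identity, or the restriction to one strand of an exchange of width $\Theta(r)$. Then $V$ has cost $O(r^{d-2})$.*

*Proof.* Lemma 1 and $\|V_i\|_F^2=O(r)$ give $\operatorname{err}(V)^2=O(r^{d-2})$. Duhamel's formula gives $\operatorname{err}_t\le t\operatorname{err}$, which settles $t\le1$.

For $t\le r^2$, each strand of the domain has $\|e^{tL}\|_F^2=O(rt^{-1/2})$, and hence $\|(-L)^{1/2}e^{tL}\|_F^2=O(rt^{-3/2})$. By Duhamel's formula and Lemma 1,
$$\operatorname{err}_t(V_i)\le C\int_0^tr^{-1/2}z^{-3/4}\,dz=O(r^{-1/2}t^{1/4}).$$
In particular $V_ie^{tL}$ and $e^{tL'}V_i$ both have squared Frobenius norm $O(rt^{-1/2})$. Changing one Kronecker factor at a time, as in [1], gives $\operatorname{err}_t(V)^2=O((rt^{-1/2})^{d-2})$. This settles $1\le t\le r^2$.

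Finally, $\|Ve^{tL_X}\|_F$ and $\|e^{tL_Y}V\|_F$ are $O(1)$ at $t=r^2$, and are nonincreasing in $t$. ∎

A *cut* replaces a box $(S+b)\Box F$ by $S\Box F$ and $\mathrm{Tw}_b\Box F$, in any direction. A *merge* is the reverse. If the three boxes have scale $r$, either move is realized by an orthogonal matrix of fan-out at most 2 and cost $O(r^{d-2})$.

### 3.2 Removing a Thin Slab

Let $d\ge2$, and fix an integer $r\ge h$. Put
$$r_j=2^{-j}r,\qquad j_*=\lfloor\log_2(r/h)\rfloor,\qquad\mathcal S=\sum_{j=0}^{j_*}r_j^{d-2}.$$
A *workspace* is a system $W=W_0\sqcup\dots\sqcup W_{j_*}$ in which $W_j$ has scale $r_j$ and the first strand of every box is twisted.

**Lemma 3.** *Let $F$ be a product of $d-1$ strands with lengths in $[r,2r]$. Put $X=\mathrm{Tw}_r\Box F$ and $X^+=\mathrm{Tw}_{r+h}\Box F$. There are a system $Z$, a workspace $W$, and an orthogonal matrix*
$$X\sqcup Z\sqcup W\to X^+\sqcup W$$
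*of fan-out at most 2 and cost $O(\mathcal S)$.*

*Proof.* **Step 1: reshaping.** Start with the slab $H_0=\mathrm{Tw}_h\Box F$. For $1\le j\le j_*$ we turn $H_{j-1}$ into $H_j\sqcup Z_j$ by $O(1)$ cuts and merges. All sides involved will lie between $h$ and $O(r_j)$. The system $H_j$ will have $O(1)$ boxes, and $Z_j$ will have scale $r_j$.

Write the $i$th side length of $X$ as $hN_i+o_i$ with $0\le o_i<h$, and put $N_{ij}=\lfloor N_i/2^j\rfloor\ge1$. At level $j$ and in direction $i$, two strands are labelled *long*: $\mathrm{Tw}_{hN_{ij}}$, and the strand of length $hN_{ij}+o_i$ of the same kind as the $i$th strand of $X$. The strand $\mathrm{Tw}_h$ is labelled *short*.

A *type* specifies a distinguished direction $i$, and one of these three labelled strands in every other direction. A box of that type with *weight* $q$ has $\mathrm{Tw}_{qh}$ in direction $i$. We maintain the property that $H_j$ has at most one box of each type, of weight at most $N_{ij}$. This holds for $H_0$.

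Since $N_{i,j-1}-2N_{ij}\in\{0,1\}$, a long strand of level $j-1$ can be cut into two long strands of level $j$ and at most one short strand. A distinguished strand can be cut into at most three pieces of weight at most $N_{ij}$. Make all these cuts in $H_{j-1}$.

Next treat the types in increasing order of their number of long strands. Merge all boxes of the current type along its distinguished direction $i$. Cut off boxes of weight $N_{ij}$ until the remaining weight is at most $N_{ij}$, and put the remainder in $H_j$. Each box cut off is long in direction $i$. If it has a short strand, make that direction distinguished, with weight 1; the box now has a later type. Otherwise put it in $Z_j$. This stage never increases the number of boxes, so it takes $O(1)$ moves.

The final system $H_{j_*}$ has scale $r_{j_*}$, because $r_{j_*}<2h$.

**Step 2: padding.** Moves on thin boxes are too costly, so we replace them. Work in the free abelian group generated by boxes. To each cut associate the *relation* "whole minus parts". Write $\xi\sim_j\xi'$ if $\xi-\xi'$ is a signed sum of $O(1)$ relations among boxes of scale $r_j$.

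Put $\rho_j=\lceil r_j\rceil$. Define $\Pi_j[S]=[S+\rho_j]-[\mathrm{Tw}_{\rho_j}]$ on strands, and extend multilinearly to boxes. Then:

1. If $\xi$ is a relation with sides $O(r_j)$, then $\Pi_j\xi\sim_j0$. Indeed, in the direction of the cut we get
$$[S+b+\rho_j]+[\mathrm{Tw}_{\rho_j}]-[S+\rho_j]-[\mathrm{Tw}_{b+\rho_j}],$$
which is the difference of two cuts of $S+b+2\rho_j$.
2. If a box $Y$ has sides $O(r_j)$, then $\Pi_{j-1}Y\sim_j\Pi_jY$. Compare two cuts of $S+\rho_{j-1}+\rho_j$, one direction at a time.
3. If $Y$ has scale $r_j$, then $\Pi_jY\sim_jY$. Cut $S+\rho_j$, one direction at a time.

These facts give
$$X^+-X\sim_0\Pi_0H_0,\qquad\Pi_{j-1}H_{j-1}\sim_j\Pi_jH_j+Z_j,\qquad\Pi_{j_*}H_{j_*}\sim_{j_*}H_{j_*}.$$
Put $Z=H_{j_*}+\sum_jZ_j$. Then $X^+-X-Z$ is a signed sum of relations, with $O(1)$ at each scale $r_j$. Every box used has a twisted first strand.

**Step 3: parallel execution.** Collect the negative terms of these signed relations in $W$ and the positive terms in $W'$, without cancellation. Then $W$ is a workspace, and $X\sqcup Z\sqcup W'$ consists of exactly the same boxes as $X^+\sqcup W$. One cut or merge per relation maps $W$ to $W'$. These moves act on disjoint boxes, so their direct sum has fan-out at most 2 and cost $O(\mathcal S)$. ∎

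### 3.3 Obtaining the Workspace

**Lemma 4.** *There is a constant $M=M(d)\geq1$ with the following property. Let $W$ be a workspace from Lemma 3, and let $Y$ be a product of $d$ paths with lengths in $[Mr,5Mr]$. Then there are a system $Y'$ and an orthogonal matrix $W\sqcup Y'\to Y$ of fan-out $O(1)$ and cost $O(\mathcal S)$.*

*Proof.* For a large constant $C_1$, put $\ell_j=2^{j_*-j}\lceil C_1r_{j_*}\rceil$ for $-1\le j\le j_*$. Take $M=8C_1$. Then $d$ cuts of scale $r$ separate $G_{\ell_{-1}}$ from $Y$.

Let $U_j:\mathrm{Pa}_{\ell_j}\sqcup\mathrm{Tw}_{\ell_j}\to\mathrm{Pa}_{\ell_{j-1}}$ be the exchange, and let $V_j$ be its restriction to the path. Then $U_j^{\otimes d}$ maps $G_{\ell_j}\sqcup Y_j$ onto $G_{\ell_{j-1}}$. Here $Y_j$ has one box of side $\ell_j$ for each pattern of strand kinds other than all paths. Composing gives an orthogonal matrix
$$G_{\ell_{j_*}}\sqcup Y_0\sqcup\dots\sqcup Y_{j_*}\to G_{\ell_{-1}},$$
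whose block on $Y_j$ is the restriction of $(V_0\cdots V_{j-1})^{\otimes d}U_j^{\otimes d}$.

The range of $V_{i+1}$ is supported on the first and last thirds of $\mathrm{Pa}_{\ell_i}$. On these thirds $V_i$ acts by $e_x\mapsto e_x$ and $e_x\mapsto e_{x+\ell_i}$ respectively. Thus, for $j\geq1$, the product $V_0\cdots V_{j-1}$ is the path restriction of a *single* exchange of width $\ell_{j-1}$. By Lemma 2, the block on $Y_j$ has fan-out at most $4^d$ and cost $O(r_j^{d-2})$. The same holds for the block on $G_{\ell_{j_*}}$, with $j=j_*$.

The block on $Y_j$ uses only rows $x$ with
$$\ell_j/3\le\max_i\min(x_i,\ell_{-1}-x_i)\le2\ell_j.$$
The lower bound comes from a twisted direction. Each row therefore meets $O(1)$ blocks, and the whole matrix has fan-out $O(1)$.

Finally, cut each box of $W_j$ from the box of $Y_j$ with the same pattern. First slice it off along the twisted first direction, then trim the other directions. If $C_1$ is large, all pieces have scale $r_j$, and $O(1)$ cuts suffice. These cuts run in parallel for different $j$. ∎

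**Theorem 1.** *There are constants $k_0=k_0(d)$ and $C=C(d,B)$ such that $\tilde D_k^2\le C\Phi$ whenever $k\ge k_0$ and $n<m\le Bn$. If $d\ge2$, then also $D_k^2\le C\Phi$. A single prolongation with $\alpha=1$ attains these bounds.*

*Proof.* For $d=1$, restrict the exchange $\mathrm{Pa}_n\sqcup\mathrm{Tw}_h\to\mathrm{Pa}_m$ to the path and use Lemma 1. For $d\ge2$, put $r=\lfloor n/(2M)\rfloor$. If $h>r$, that exchange has width $\Theta(n)$, and Lemma 2 applies to the Kronecker power of its restriction.

Suppose $h\le r$. It suffices to lengthen one side at a time, so let $F$ be a product of $d-1$ paths of lengths $n$ or $m$. Put $Y=\mathrm{Pa}_{n-r}\Box F$. With $O(1)$ cuts of scale $r$, the boxes $\mathrm{Pa}_n\Box F$ and $\mathrm{Pa}_m\Box F$ become
$$Y\sqcup\bigsqcup_l\mathrm{Tw}_r\Box F_l\qquad\text{and}\qquad Y\sqcup\bigsqcup_l\mathrm{Tw}_{r+h}\Box F_l,$$
where the $F_l$ have sides in $[r,2r]$.

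For each $l$ in turn, extract a workspace from $Y$ by Lemma 4. Apply the matrix of Lemma 3 with the columns of $Z$ deleted, and then return the workspace to $Y$. In total we compose $O(1)$ isometries, each of fan-out $O(1)$ and cost $O(\mathcal S)$. Since $\mathcal S=O(\Phi)$, the theorem follows. ∎

## 4 Lower Bounds for Grid Graphs

Constants in this section depend only on $d$ and $B$. We assume $n\ge4$ and $k\ge1$.

### 4.1 Time Conversion and Time Averaging

**Lemma 5.** *There is a constant $\beta_0$ with the following property. For any prolongation $P$, consider the squared linear objective and the squared exponential objective at $t=1$. If $\alpha^2\notin[1/\beta_0,\beta_0]$, both are at least $n^d/8$. Otherwise both are at least $c\|PL_n-\alpha^2L_mP\|_F^2$.*

*Proof.* Let $\lambda_j,\mu_i\in[0,4d]$ be the eigenvalues of $-L_n,-L_m$, and let $p_{ij}$ be the entries of $P$ in the eigenbases. The objectives are
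$$\sum p_{ij}^2(\lambda_j/\alpha-\alpha\mu_i)^2\qquad\text{and}\qquad\sum p_{ij}^2(e^{-\lambda_j/\alpha}-e^{-\alpha\mu_i})^2.$$
The weights $p_{ij}^2$ total $n^d$, with row and column sums at most 1. Each spectrum has at most $n^d/2$ eigenvalues below $c_0=(2B)^{-2}$.

For large $\alpha$, both differences have modulus at least $1/2$ whenever $\mu_i\ge c_0$. For small $\alpha$, the same holds whenever $\lambda_j\ge c_0$. This proves the first claim. In the remaining range the exponents are bounded, and the mean value theorem proves the second. ∎

Fix a prolongation $P$ of fan-out at most $k$, a number $\beta\in[1/\beta_0,\beta_0]$, and any $\nu\in\mathbb R$. Put
$$E=PL_n-\beta L_mP+\nu P.$$
The shift $\nu$ is needed only in Corollary 1. The function $\chi(\theta)=28-18\theta$ satisfies $\int_1^2\chi=1$ and $\int_1^2\theta\chi=0$. Define
$$P_T=\int_1^2\chi(\theta)\,e^{i\theta T\nu/2}\,e^{-i\theta T\beta L_m/2}\,P\,e^{i\theta TL_n/2}\,d\theta.$$
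In the eigenbases, $E$ has entries $\omega_{ij}p_{ij}$, where $\omega_{ij}=\nu-\lambda_j+\beta\mu_i$. The entries of $P_T-P$ have modulus at most $C\min(1,T^2\omega_{ij}^2)|p_{ij}|$. Hence
$$\|P_T-P\|_F\le CT\|E\|_F,\qquad\int_0^\infty\|P_T-P\|_F^2\,\frac{dT}{T^3}\le C\|E\|_F^2.\tag{2}$$

Lift $P$ to the function $u(x,y)=P_{\operatorname{fold}_my,\operatorname{fold}_nx}$ on $\mathbb Z^d\times\mathbb Z^d$. Then $|u|\le1$, and each row and column of $u$ has at most $2^dk$ nonzero entries per period. The lift of $P_T$ is the convolution $u_T=\mathcal K*u$, where
$$\mathcal K(x,y)=\int_1^2\chi(\theta)e^{i\theta T\nu/2}\kappa_{\theta T}(x)\overline{\kappa_{\beta\theta T}(y)}\,d\theta,\qquad\kappa_t(x)=e^{-idt}\prod_ji^{x_j}J_{x_j}(t).$$
Here $\kappa_t$ is the kernel of $e^{itL/2}$ on $\mathbb Z^d$, so $\|\kappa_t\|_2=1$.

### 4.2 Rigidity of Sparse Maps

Let $\Gamma$ be the group of $d\times d$ signed permutation matrices. For $g\in\Gamma$ and $v\in\mathbb Z^d$, put $\tau^g_vF(x,y)=F(x+v,y+gv)$.

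Let $\|F\|_*$ be the supremum of $\sum_\Sigma|F|$ over sets $\Sigma$ with at most one point in each row and column. This norm is translation invariant, and $\|f\otimes f'\|_*\le\|f\|_2\|f'\|_2$. If $\Sigma$ has at most $q$ points in each row and column, König's edge-colouring theorem gives $\sum_\Sigma|F|\le q\|F\|_*$.

The next lemma says that, in this norm, $\mathcal K$ lies near the planes $y=gx$ and varies slowly along them.

**Lemma 6.** *There is a constant $A_1$ such that, for $0<\eta\le1/2$ and $T\ge R:=\eta^{-A_1}$, we can write $\mathcal K=\mathcal E+\sum_{g\in\Gamma}\mathcal K_g$ with*
$$\|\mathcal E\|_*\le\eta,\qquad\mathcal K_g(x,y)=0\ \text{ if }|y-gx|>R,\qquad\|(1-\tau_v^g)\mathcal K_g\|_*\le R|v|/T.$$

*Proof.* Put $\delta=c\eta^4$ with $c$ small. Write "poly" for any quantity bounded by $C\delta^{-C}$. By choosing $A_1$ last, we may assume that $R$, and hence $T$, exceeds each such quantity below.

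**Step 1: approximation.** Let $\Omega_\delta$ be the set of $\xi\in[-1,1]^d$ for which $0,|\xi_1|,\dots,|\xi_d|,1$ are pairwise at least $\delta$ apart. Choose an $O(1/\delta)$-Lipschitz function $0\le\zeta\le1$ supported in $\Omega_\delta$ and equal to 1 on $\Omega_{2\delta}$. For $\sigma\in\{\pm1\}^d$, put
$$a(\xi)=\zeta(\xi)\prod_j\frac{(1-\xi_j^2)^{-1/4}}{\sqrt{2\pi}},\qquad\phi_\sigma(\xi)=\sum_j\sigma_j\psi(\xi_j)-d,\qquad\varepsilon_\sigma(x)=\prod_j\sigma_j^{x_j}e^{-i\pi\sigma_j/4}.$$

Under the probability law $|\kappa_t|^2$, the coordinates of $x$ are independent. By the Bessel bounds, each lies in a given interval of length $O(\delta t)$ with probability $O(\sqrt\delta)$. Each exceeds $(1+\delta)t$ in modulus with probability at most $\mathrm{poly}/t$. So $x/t\notin\Omega_{2\delta}$ has probability $O(\sqrt\delta)$ for $t=\Theta(T)$. By Debye's expansion, $\kappa_t$ is then within $O(\delta^{1/4})$ in $\ell^2$ of
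$$t^{-d/2}a(x/t)\sum_\sigma\varepsilon_\sigma(x)e^{it\phi_\sigma(x/t)}.$$

Up to an error $O(\delta^{1/4})$ in $\|\cdot\|_*$, the kernel $\mathcal K$ therefore equals
$$T^{-d}\sum_{\sigma,\sigma'}\varepsilon_\sigma(x)\overline{\varepsilon_{\sigma'}(y)}\int_1^2\frac{\chi(\theta)a(\xi)a(\xi')}{(\beta\theta^2)^{d/2}}e^{iT\Psi(\theta)}\,d\theta,\tag{3}$$
where
$$\xi=\frac{x}{\theta T},\qquad\xi'=\frac{y}{\beta\theta T},\qquad\Psi=\theta\phi_\sigma(\xi)-\beta\theta\phi_{\sigma'}(\xi')+\frac{\theta\nu}2.$$
The integrand is supported on the interval $\mathcal I\subseteq[1,2]$ where $\xi,\xi'\in\Omega_\delta$.

**Step 2: oscillation.** Put $w_j=\sqrt{1-\xi_j^2}$ and $q_j=\xi_j^2/(1-\xi_j^2)$, and define $w_j',q_j'$ from $\xi'$. On $\mathcal I$, the $q_j$ lie in $[\delta^2,1/\delta]$ and are $\delta^2$-separated, as are the $q_j'$. Since $\psi'=\arcsin$,
$$\Psi'=\sum_j\sigma_jw_j-\beta\sum_j\sigma_j'w_j'+\text{constant}.$$
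In the variable $z=\theta^{-2}$ we have $z^p\partial_z^pw_j=c_pw_jq_j^p$, with $c_p\ne0$, and likewise for $w_j'$.

Let $\omega=\delta^{-A_0}/T$, for a constant $A_0$ chosen below. Suppose that at some point of $\mathcal I$ we have $|\Psi^{(p)}|\le\omega$ for all $2\le p\le2d+1$. At that point
$$\Big|\sum_j\sigma_jw_jf(q_j)-\beta\sum_j\sigma_j'w_j'f(q_j')\Big|\le\mathrm{poly}\cdot\omega$$
for every polynomial $f$ of degree at most $2d$ with $f(0)=0$ and coefficients bounded by poly.

Take $f(q)=q\prod_{l\ne j}(q-q_l)\prod_l(q-q_l')$. This gives $\prod_l|q_j-q_l'|\le\mathrm{poly}\cdot\omega$. At most one factor is below $\delta^2/2$, so some index $j'$ has $|q_j-q'_{j'}|\le\mathrm{poly}\cdot\omega$. By separation, $j\mapsto j'$ is a permutation. Taking next $f(q)=q\prod_{l\ne j}(q-q_l)$ gives $|\sigma_j-\beta\sigma'_{j'}|\le\mathrm{poly}\cdot\omega$.

Consequently, for a fixed $R_1=\mathrm{poly}$, some $g\in\Gamma$ with underlying permutation $j\mapsto j'$ satisfies
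$$\sigma'_{j'}=\sigma_j\ \text{ for all }j,\qquad|\beta-1|\le R_1/T,\qquad|y-gx|\le R_1.\tag{4}$$
Let $\mathcal K_g$ be the sum of the terms of (3) satisfying (4). A nonzero term satisfies (4) for at most one $g$, since $|gx-g'x|\ge\delta T>2R_1$ for $g\ne g'$.

For every other term, $\max_{2\le p\le2d+1}|\Psi^{(p)}|>\omega$ throughout $\mathcal I$. These derivatives are semialgebraic of bounded complexity, so $\mathcal I$ splits into $O(1)$ intervals on each of which one $p$ attains the maximum. Van der Corput's lemma bounds the integral by $\mathrm{poly}\cdot(\omega T)^{-1/(2d+1)}$, with a prefactor independent of $A_0$. Choose $A_0$ to make this at most $\delta$. Since (3) vanishes for $|x|>2T$, these terms contribute $O(\delta)$ in $\|\cdot\|_*$. Thus $\|\mathcal E\|_*\le\eta$.

**Step 3: slow variation.** The shift $\tau_v^g$ preserves (4). For terms satisfying (4), it also preserves $\varepsilon_\sigma(x)\overline{\varepsilon_{\sigma'}(y)}$. Hold $y-gx$ fixed and regard $x$ as real. The $x$-gradient of $T\Psi$ is
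$$\nabla\phi_\sigma(\xi)-\nabla\phi_\sigma(g^{-1}\xi').$$
On the support of the integrand, $|\xi-g^{-1}\xi'|\le CR_1/T$, so this gradient is at most $\mathrm{poly}/T$. The amplitude is also $(\mathrm{poly}/T)$-Lipschitz. Hence $|(1-\tau_v^g)\mathcal K_g|\le\mathrm{poly}\cdot T^{-d-1}|v|$. This function is supported on $O(T^d)$ values of $x$, which proves the last bound. ∎

For a family $\mathbf v=(v_g)_{g\in\Gamma}$, put $\Delta_{\mathbf v}=\prod_g(1-\tau^g_{v_g})$. Thus
$$\Delta_{\mathbf v}F(z)=\sum_{I\subseteq\Gamma}(-1)^{|I|}F(z+z_I),\qquad z_I=\sum_{g\in I}(v_g,gv_g).\tag{5}$$
Call $F$ *$(r,\eta)$-rigid* if $\|\Delta_{\mathbf v}F\|_\infty\le\eta$ whenever all $|v_g|\le r$.

**Lemma 7.** *There is a constant $A_2\ge2$ with the following property. Let $0<\eta\le1/2$, $\Lambda\ge1$ and $\gamma=(\eta/k)^{A_2}$. If $(k\Lambda/\eta)^{A_2}\le T\le\Lambda n$, then $u_T$ is $(\gamma T,\eta)$-rigid.*

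*Proof.* We have $|\Delta_{\mathbf v}u_T(z)|\le\sum_\Sigma|\Delta_{\mathbf v}\mathcal K|$, where $\Sigma=z-\operatorname{supp}u$. By the factorial Bessel bound, points outside a suitable cube of radius $O(T)$ contribute $O(e^{-T})$.

Let $\mathcal N$ be the set of $(x,y)$ with $|y-gx|\le n$ for some $g$. Split the remaining points of $\Sigma$ into $\Sigma_1$, those in $\bigcup_I(\mathcal N-z_I)$, and the rest, $\Sigma_2$.

The set $\Sigma_1$ has $O(k)$ points per row and column. Apply Lemma 6 with accuracy $\eta_1=c\eta/k$. The contribution of $\Sigma_1$ is at most $Ck(\eta_1+\eta_1^{-A_1}\gamma)$.

The set $\Sigma_2$ has $O(k\Lambda^d)$ points per row and column. Apply Lemma 6 again, with accuracy $\eta_2=c\eta/(k\Lambda^d)$. For large $A_2$ we have $\eta_2^{-A_1}\le T/\Lambda\le n$, so $\Delta_{\mathbf v}\mathcal K=\Delta_{\mathbf v}\mathcal E$ on $\Sigma_2$. Its contribution is at most $Ck\Lambda^d\eta_2$.

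The three contributions total at most $\eta$ when $c$ is small and $A_2$ is large. ∎

### 4.3 Error at Each Scale

**Lemma 8.** *There is a constant $A_3$ such that the following holds with $\epsilon=(2k)^{-A_3}$. If $T\le n$ and $m^d-n^d\le\epsilon T^d$, then $\|P_T-P\|_F^2>\epsilon T^d$.*

*Proof.* Suppose not. We construct an $m^d\times n^d$ matrix of rank $m^d$.

Write $K$ for any quantity bounded by $(2k)^C$, with $C$ independent of the exponents chosen next. Put $\eta=(2k)^{-A'}$, with $A'$ large enough for the last line of the proof. Take $\gamma$ from Lemma 7, and put $r=\lfloor\gamma T\rfloor$ and $r'=\lfloor\eta r\rfloor$.

We choose $A_3$ after $A'$. Since $\epsilon T^d\ge1$, a large $A_3$ makes Lemma 7 apply with $\Lambda=1$. It also makes $1/r'$ and $\epsilon(T/r')^d$ smaller than any prescribed power of $\eta$.

**Step 1: averaging.** Let $\mathcal A_g$ be the average of $\tau_v^g$ over $|v|\le r$. These are commuting contractions for $\|\cdot\|_\infty$. Rigidity gives $\|\prod_g(1-\mathcal A_g)u_T\|_\infty\le\eta$. Folding is at most $2^d$-to-one on a cube of radius $r$, so Cauchy–Schwarz gives
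$$\|\mathcal A_g(u_T-u)\|_\infty^2\le C\epsilon(T/r)^d.$$

For $g\ne g'$ we claim that $\|\mathcal A_g\mathcal A_{g'}u\|_\infty\le Ck/r$. This expression averages $u(x+v+v',y+gv+g'v')$. Fix $v+v'$. The corresponding column has $O(k)$ nonzero entries within reach. Each determines $(g-g')v$, which leaves $O(r^{d-1})$ choices of $v$. Summing over the $O(r^d)$ values of $v+v'$ proves the claim.

Expanding the product now gives
$$\|u_T-\tilde u\|_\infty\le2\eta,\qquad\tilde u=\sum_g\mathcal A_gu.$$
Reflecting a coordinate of $x$ or $y$ about $1/2$ permutes the summands of $\tilde u$, and each summand is periodic. So $\tilde u$ is the lift of a real matrix $\tilde P$. The rows of $\tilde P$ have $\ell^1$ norm at most $K$.

**Step 2: avoiding defects.** The projection $Q=I-PP^T$ has trace $m^d-n^d\le\epsilon T^d$. Call a row or column *bad* if it contains an entry of $P_T-P$ of modulus above $\eta$. Also call row $y$ bad if $Q_{yy}>\eta^2$. There are at most $3\epsilon T^d/\eta^2$ bad indices.

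Choose the $v_g$ independently and uniformly with $|v_g|\le r'$. For nonempty $I$, condition on all but one $v_g$ with $g\in I$. Each component of $z_I$ is then uniform on a cube of radius $r'$. A union bound gives:

(∗) For every $z$, some such $\mathbf v$ makes both components of $z+z_I$ fold to good indices, for all nonempty $I$.

This holds whether the components index a column and a row, or two rows.

**Step 3: sparsity.** Fix a row $y$. Choose $\mathbf v$ by (∗), and use it in (5) for every $x$. On good rows, $u_T$ is within $\eta$ of $u$. So row $y$ of $u_T$, and hence of $\tilde u$, is within $C\eta$ of a signed sum of $2^{|\Gamma|}-1$ shifted rows of $u$.

Thus every row of $\tilde P$ has at most $K$ entries of modulus above $C\eta$. The same argument applies to columns. Deleting the other entries gives a matrix $\hat P$ of fan-out at most $K$, with
$$\|\hat P\hat P^T-\tilde P\tilde P^T\|_\infty\le K\eta.$$

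**Step 4: orthogonality.** Put $\mathcal M=\tilde P\tilde P^T-I$. On good rows, $\tilde P$ is within $3\eta$ of $P$. For good $y,y'$ we also have $|Q_{yy'}|\le\eta^2$. Hence $|\mathcal M_{yy'}|\le K\eta$ for such pairs.

The lift of $\tilde P\tilde P^T$ is the sum over $g,g'$ of
$$2^{-d}\sum_{x\bmod2n}\mathcal A_gu(x,y)\,\mathcal A_{g'}u(x,y').$$
Since $\|(1-\tau_v^g)\mathcal A_gu\|_\infty\le C|v|/r$, substituting $x+v$ for $x$ shows that this term changes by at most $K|v|/r$ under $(y,y')\mapsto(y+gv,y'+g'v)$. It is therefore nearly invariant under the shifts $\tau^{g'g^{-1}}$. The lift of $I$ is a sum of $2^d$ functions, each invariant under the shifts $\tau^g$ for one diagonal $g$.

So the lift of $\mathcal M$ is $(r',K\eta)$-rigid. By (∗) and (5), the bound for good pairs extends to all pairs: $\|\mathcal M\|_\infty\le K\eta$.

Consequently $\hat P\hat P^T-I$ has at most $K$ nonzero entries per row, each of modulus at most $K\eta$. For large $A'$, the matrix $\hat P\hat P^T$ is strictly diagonally dominant, and so invertible. This contradicts $\operatorname{rank}\hat P\le n^d<m^d$. ∎

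When $h$ is comparable to $n$, Lemma 8 may apply at no scale. Longer times cover this case.

**Lemma 9.** *There is a constant $A_4$ such that, if $n\nmid m$ and $n\ge(2k)^{A_4}$, then $\|E\|_F^2\ge(2k)^{-A_4}n^{d-2}$.*

*Proof.* Apply Lemma 7 with $\eta=1/(2k)$, $\Lambda=2B/\gamma$ and $T=\Lambda n$. Then $\gamma T\ge2m$. Take $v_g=2me_1$ for half the elements of $\Gamma$, and $v_g=-2me_1$ for the others. These shifts act trivially on $y$ modulo $2m$. On periodic functions we therefore have
$$\Delta_{\mathbf v}=(2-\tau-\tau^{-1})^{|\Gamma|/2},$$
where $\tau$ shifts $x$ by $2me_1$.

Take inner products over one period, divided by $4^d$, so that $\|u\|^2=n^d$. Since $n\nmid m$, the points $x$ and $x+2me_1$ always fold to different vertices. The columns of $P$ are orthogonal, so $\langle u,\tau u\rangle=0$. Jensen's inequality for the positive semidefinite operator $2-\tau-\tau^{-1}$ gives $\langle u,\Delta_{\mathbf v}u\rangle\ge2n^d$.

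On the other hand, rigidity gives $|\langle u,\Delta_{\mathbf v}u_T\rangle|\le\eta kn^d=n^d/2$. Thus $\|P_T-P\|_F\ge2^{-|\Gamma|}n^{d/2}$. The first inequality in (2) completes the proof. ∎

**Theorem 2.** *There is a constant $A=A(d,B)$ with the following property. If $n<m\le Bn$, $n\nmid m$ and $n\ge(2k)^A$, then*
$$\tilde D_k^2\ge(2k)^{-A}\Phi\qquad\text{and}\qquad D_k^2\ge(2k)^{-A}\Phi.$$
*The same bound holds for $\|E\|_F^2$, for all $P,\beta,\nu$ as in Section 4.1.*

*Proof.* By Lemma 5 it suffices to bound $\|E\|_F^2$. For $d\ge3$ this is Lemma 9. Otherwise put $T_0=((m^d-n^d)/\epsilon)^{1/d}$. Lemma 8 and (2) give
$$\|E\|_F^2\ge c\epsilon\int_{T_0}^nT^{d-3}\,dT,$$
which is trivially true if $T_0>n$. For $d=1$ the integral equals $\epsilon/h-1/n$. For $d=2$ it is at least
$$\tfrac12\log(n/h)-\tfrac12\log\big((B+1)/\epsilon\big).$$
In each case, add the inequality of Lemma 9 multiplied by a suitable fixed power of $2k$. This absorbs the negative term and gives the stated bound. ∎

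### 4.4 Theory Summary

Fix $d$, $B$ and $k\ge\max(k_0,B^d)$, and let $n$ be large. If $n\mid m$, both distances vanish. Otherwise $\tilde D_k^2=\Theta(\Phi)$, and for $d\ge2$ also $D_k^2=\Theta(\Phi)$. In these cases, optimizing $\alpha$ or letting $P$ depend on $t$ gains at most a constant factor.

## 5 Applications and Future Work

### 5.1 Graph Products

**Corollary 1.** *Under the hypotheses of Theorem 2, with $A$ enlarged if necessary, let $P=P_1\otimes\dots\otimes P_d$ be a Kronecker product of path prolongations of fan-out at most $k$. For every $\alpha$, its squared linear objective is at least $(2k)^{-A}n^{d-1}/h$. Factors of fan-out 2 attain $O(n^{d-1}/h)$.*

*Proof.* By Lemma 5 we may assume $\beta=\alpha^2\in[1/\beta_0,\beta_0]$. Choose $\nu_i$ so that
$$E_i=P_iL(\mathrm{Pa}_n)-\beta L(\mathrm{Pa}_m)P_i+\nu_iP_i$$
is orthogonal to $P_i$ in the Frobenius inner product. Then $PL_n-\beta L_mP$ is an orthogonal sum of a multiple of $P$ and the $d$ matrices obtained by replacing one factor $P_i$ by $E_i$. Its squared norm is at least $n^{d-1}\|E_1\|_F^2$.

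Now apply Theorem 2 in dimension one, whose proof allows any fixed $\beta_0$. The upper bound follows from Lemma 1. ∎

Sparsity is essential here. With dense factors, matching path frequency $j$ to $\lfloor jm/n\rfloor$ gives squared linear error $O(1/n)$ for paths, and hence $O(n^{d-2})$ for grids. For successive square grids the dense linear distance is therefore bounded, while the sparse one diverges. For $d\ge3$, Theorem 1 reaches the order of this dense product bound with bounded fan-out.

### 5.2 Graph Limits

**Corollary 2.** *Let $d\ge2$ and $n_l<n_{l+1}\le Bn_l$. Impose the power-law sparsity constraint with a fixed exponent $s>0$. If $(G_{n_l})$ is Cauchy in either distance, then $n_l$ divides $n_{l+1}$ for all large $l$. For $s\ge1$ the converse holds.*

*Proof.* Between successive grids the fan-out is at most $B^{ds}$. By Theorem 2, their distance is bounded away from zero whenever $l$ is large and $n_l\nmid n_{l+1}$. For the converse, use the folding map of Section 2.1. ∎

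For example, take square grids with side lengths $\lfloor(3/2)^l\rfloor$. This lineage is not Cauchy for any sparsity exponent $s>0$.

### 5.3 Dependence on Fan-Out

We have not optimized $k_0$ or $A$, and our bounds match only for fixed $k$. Theorem 2 shows that successive grids can approach distance zero only if the fan-out grows at least as a power of $\log n$ for $d=2$, and as a power of $n$ for $d\ge3$. The exact tradeoff between fan-out and error remains open.

## 6 Conclusion

We have determined the order of the sparse diffusion distance between large grids of comparable size in dimensions $d\ge2$, for every sufficiently large constant fan-out. For successive grids, the squared linear error of sparse Kronecker products can be reduced from $n$ to $\log n$ in the plane, and from $n^{d-1}$ to $n^{d-2}$ in higher dimensions. At that fan-out, no choice of sparsity pattern or time conversion improves these orders.
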